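# Radial B-splines for multivariate geostatistics: minimal degree, completeness and order of approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** Piecewise polynomial covariance functions with compact support give sparse matrices in closed form. This paper determines how simple such functions can be, and which multivariate models they can reproduce. We prove that the least degree of a nonzero, compactly supported radial function that is positive definite on $\mathbb R^d$, is of class $C^{2k}$ and has at most $p$ polynomial pieces is $\lfloor d/2\rfloor+2k+\lceil (k+1)/p\rceil$. The minimum is attained by explicit radial B-splines, which include Wendland's functions and Schoenberg's central B-splines of odd degree. For $d\ge2$ we also find the minimal degrees of cross-covariances. When the number of pieces is unrestricted, positive definite splines of these degrees approximate uniformly every continuous, compactly supported, matrix-valued radial covariance, without enlarging its ranges. Finally, for $d\ge2$ and $n>d/2$, the best uniform approximation of any nonzero, infinitely differentiable covariance of this kind by positive definite splines of degree $n$ with $p$ pieces has order $p^{-(n+1)+(d-1)/2}$, up to a logarithmic factor.

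**Keywords** Askey function · B-splines · Cross-covariance · Minimal degree · Wendland function

## 1 Introduction

Statisticians and numerical analysts ask for the same things from a radial kernel. It should be positive definite, have a prescribed smoothness, vanish beyond a finite range, and be cheap to evaluate. For vector-valued random fields (RFs) it should also allow a rich dependence between the components. Piecewise polynomials are the natural candidates, and the main approaches to them are the following.

1. *A single polynomial piece.* This class contains the truncated powers of Askey (1973) with integer exponent, the functions of Wu (1995) and Wendland (1995), and Trigub's splines (see Zastavnyi and Trigub 2002). Wendland found the least degree within it.

2. *Several pieces.* On the line, the central B-splines of odd degree (Schoenberg 1946) are positive definite. Al-Rashdan and Johnson (2012) showed, for $d=1$, that extra pieces can lower Wendland's degree even when two-sided spectral bounds are required. In even dimensions, Johnson (2012) constructed kernels whose pieces are polyharmonic.

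3. *Differences of two kernels.* Porcu et al. (2016) gain smoothness by subtracting two rescaled Askey or Wendland functions. For two Askey functions, their twice differentiable difference is positive definite for all pairs of ranges exactly when the exponent is at least $(d+7)/2$. This gives Wendland's degree again. For a fixed pair of ranges they reduce the question to one of complete monotonicity.

4. *Matrix-valued scale mixtures.* Porcu et al. (2013) integrate Askey and Buhmann functions against positive semidefinite matrix weights, and propose B-splines as a source of such weights. Later multivariate families are given by Daley et al. (2015) and Emery and Alegría (2022).

5. *Convolution.* This is the method of Gaspari and Cohn (1999). Porcu et al. (2013) apply it to Askey functions, and find the resulting formulae practical only on the line.

Two questions are left open by this work. The first is how low the degree of a piecewise polynomial covariance in $\mathbb R^d$ can be. The second is whether anything is lost by restricting multivariate models to such closed forms.

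We answer the first question exactly, by pursuing the link between scale mixtures and B-splines suggested by Porcu et al. (2013). Here the B-spline is the function that is mixed, and it plays no part in the weights. For the second question, with $d\ge2$, we show that splines of minimal degree approximate every compactly supported radial model, whereas scale mixtures of scalar covariances of bounded range do not. For infinitely differentiable models we also find the order of approximation up to a logarithmic factor: positive definiteness costs $(d-1)/2$ orders.

Section 2 fixes the notation and recalls Wendland's theorem. Section 3 introduces radial B-splines and gives the minimal degrees. Section 4 treats approximation. The proofs are collected in the Appendix.

## 2 Notation, literature and discussion

Let $\Phi_d^m$ be the class of continuous maps $\mathbf C=[C_{ij}]$, from $[0,\infty)$ to the real symmetric $m\times m$ matrices, such that $\mathbf C(\|x-y\|)$ is the covariance of an $m$-variate RF on $\mathbb R^d$. We call its members *valid*, and write $\Phi_d=\Phi_d^1$. We put $\|\mathbf C\|_\infty=\max_{i,j}\sup_r|C_{ij}(r)|$, which equals $\max_iC_{ii}(0)$ when $\mathbf C$ is valid. A function $f$ on $[0,\infty)$ is said to be *of class* $C^k$ if $f(\|\cdot\|)\in C^k(\mathbb R^d)$. Throughout,

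$$a=\frac{d+1}2,\qquad q=\lceil a\rceil=\Big\lfloor \frac d2\Big\rfloor+1 .$$

We write $A\lesssim B$ if $A$ is at most a constant times $B$, and $A\asymp B$ if this holds in both directions.

The Fourier transform of $f(\|\cdot\|)$, at a frequency of length $\omega$, is

$$\hat f(\omega)=\hat f_d(\omega)=\sigma_d\int_0^\infty f(r)\,\Omega_d(\omega r)\,r^{d-1}dr . \tag{1}$$

Here $\sigma_d$ is the area of the unit sphere and $\Omega_d(t)=\Gamma(d/2)(2/t)^{d/2-1}J_{d/2-1}(t)$. For each $j\ge0$ we have $|\Omega_d^{(j)}(t)|\lesssim t^{1-a}$.

A continuous symmetric $\mathbf C$ that is integrable over $\mathbb R^d$ is valid if and only if $\hat{\mathbf C}(\omega)$ is positive semidefinite for all $\omega$ (Cramér 1940). Every $f\in\Phi_d$ is a mixture of the functions $\Omega_d(\omega\,\cdot)$ by a positive measure of mass $f(0)$ (Schoenberg 1938).

We use the standard relations

$$\hat f_{d+2}(\omega)=-\frac{2\pi}{\omega}\hat f_d{}'(\omega),\qquad \hat f_d(\omega)=\frac1{2\pi}\int_{\mathbb R}\hat f_{d+1}\big(\sqrt{\omega^2+t^2}\big)\,dt \tag{2}$$

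for continuous $f$ of compact support, the second when $\hat f_{d+1}(\omega)=O(\omega^{-d-2})$. We also use the fact that, for $\operatorname{Re}z>0$, the transform of $z^{-n-1}e^{-zr}$ is $c_dK_n(z,\omega)$, where $c_d>0$ and

$$K_n(z,\omega)=z^{-n}(z+\mathrm i\omega)^{-a}(z-\mathrm i\omega)^{-a}, \tag{3}$$

with principal branches. For real $z$ this is the Poisson kernel formula (Stein and Weiss 1971), and the general case follows by analytic continuation.

### 2.1 Radial splines

A *spline with at most $p$ pieces* is a continuous function $S$ on $[0,\infty)$, with knots $0<t_1<\dots<t_p$, that is a polynomial on each of $[0,t_1],\dots,[t_{p-1},t_p]$ and vanishes on $[t_p,\infty)$. Its degree is the largest degree of its pieces. The same definition applies to matrix-valued functions. All our splines thus have compact support. The basic example is the Askey function $\psi_n(r)=(1-r)_+^n$.

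**Theorem A** (Wendland 1995) *The least degree of a nonzero spline in $\Phi_d$ of class $C^{2k}$ with one piece is $\lfloor d/2\rfloor+3k+1$. For a given support, the minimizer is unique up to a constant factor.*

Our proofs borrow two ideas from the theory of one piece. The first, used by Wendland, is that validity forces extra smoothness at a knot. The second is to establish positivity of a spectral density through its Laplace transform. It goes back to Askey (1973), and is developed in Zastavnyi and Trigub (2002) and Porcu et al. (2016).

## 3 Spline models of minimal degree

### 3.1 Radial B-splines

For integers $\kappa\ge0$ and $p\ge1$, put

$$n(\kappa,p)=\Big\lfloor\frac d2\Big\rfloor+\kappa+\Big\lceil\frac{\kappa+2}{2p}\Big\rceil . \tag{4}$$

Let $n=n(\kappa,p)$ and $\ell=\lceil\kappa/2\rceil$. Let $\beta_0,\dots,\beta_\ell$ be the first $\ell+1$ terms of the periodic sequence $1,2,\dots,p,1,2,\dots$, and put $w_j=\beta_j^{-2}$. Define

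$$g_w(r)=w^{-1/2}\psi_n(r\sqrt w),\qquad B(r)=(-1)^\ell\,[w_0,\dots,w_\ell]\,g_w(r), \tag{5}$$

where the bracket is the divided difference in $w$. The largest multiplicity of a node is

$$\mu=\Big\lceil\frac{\ell+1}p\Big\rceil=\Big\lceil\frac{\kappa+2}{2p}\Big\rceil\le n .$$

Hence $B$ is a spline of degree at most $n$ with at most $p$ pieces. Also $B(0)>0$, because the derivatives of $w^{-1/2}$ alternate in sign. The *radial B-spline* is the normalized function

$$B_{\kappa,p}(r)=B\big(r\max_j\beta_j\big)\big/B(0),$$

which is supported on $[0,1]$. Even values of $\kappa$ give covariances. Odd values are needed for cross-covariances.

**Theorem 1** *Let $d\ge1$, $p\ge1$ and $k\ge0$ be integers. The least degree of a nonzero spline in $\Phi_d$ of class $C^{2k}$ with at most $p$ pieces is*

$$n(2k,p)=\Big\lfloor\frac d2\Big\rfloor+2k+\Big\lceil\frac{k+1}p\Big\rceil ,$$

*and it is attained by $B_{2k,p}$. If $d\ge2$, then moreover*

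$$\hat B_{2k,p}(\omega)\asymp(1+\omega)^{-d-1-2k},\qquad\omega\ge0. \tag{6}$$

The knots of the competing splines are arbitrary. Thus the least degree over all splines is $q+2k$, and $k+1$ pieces are necessary and sufficient to reach it. By (6), for $d\ge2$ the native space of $B_{2k,p}$ is the Sobolev space $H^{k+(d+1)/2}(\mathbb R^d)$, as it is for the Matérn covariance with smoothness $k+\frac12$.

#### 3.1.1 Special cases and a scale mixture representation

For $k=0$ we obtain $\psi_q$. For $p=1$ we obtain Wendland's function, by the uniqueness in Theorem A. For $d=2$ or $3$ and $p=k+1$, the function $B$ is a multiple of

$$\begin{aligned}&(2-r)_+^4-8(1-r)_+^4 &&(k=1),\\ &(3-r)_+^6-9(2-r)_+^6+45(1-r)_+^6&&(k=2).\end{aligned}$$

Wendland's functions of the same smoothness have degrees 5 and 8. The first function is a difference of the type studied by Porcu et al. (2016), with an exponent below their threshold.

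The name has the following justification. Take $\kappa=2k$, and replace the exponent $n$ in (5) by $2k+1$. The even extension of the result is a compactly supported univariate spline of degree $2k+1$ with the $2k+3$ knots $0,\pm\beta_0,\dots,\pm\beta_k$. It is therefore a positive multiple of the classical B-spline $M$ with these knots (Curry and Schoenberg 1966). For $d=1$ and $p=k+1$ the exponent is already $2k+1$, and $B$ is a multiple of Schoenberg's central B-spline. When $n>2k+1$, the beta integral gives

$$B(r)=c\int_0^1M(r/u)\,u^{2k+1}(1-u)^{n-2k-2}\,du,\qquad c>0 .$$

So $B_{2k,p}$ is a scale mixture of one classical B-spline, with a weight of the type used by Porcu et al. (2013). In particular it is nonnegative and nonincreasing. This representation does not prove validity, since by Theorem 1 the function $M$ is not in $\Phi_d$ when $d\ge2$.

### 3.2 Multivariate covariances

The smoothness of two components also determines the least degree of their cross-covariance.

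**Theorem 2** *Let $d\ge2$, $p\ge1$ and $k_1,\dots,k_m\ge0$ be integers.*

*(i) Let $\mathbf S\in\Phi_d^m$ be a spline with each $S_{ii}$ of class $C^{2k_i}$. Then every nonzero entry $S_{ij}$ with at most $p$ pieces has degree at least $n(k_i+k_j,p)$.*

*(ii) These bounds are attained simultaneously. For any ranges $b_{ij}=b_{ji}>0$, the model*

$$\big[\rho_{ij}\,B_{k_i+k_j,\,p}(r/b_{ij})\big]_{i,j=1}^m,\qquad\rho_{ii}=1,\quad\rho_{ij}=\rho_{ji},$$

*is valid whenever the off-diagonal $|\rho_{ij}|$ are small enough.*

With no limit on the number of pieces, the minimal degrees are therefore $q+k_i+k_j$. In that case the restriction to small correlations disappears, as the next section shows.

## 4 Approximation of multivariate models

The scale mixtures of Porcu et al. (2013, Eq. 8) have the form

$$\int\varphi(\cdot\,;\beta)\,G(d\beta), \tag{7}$$

where $\varphi(\cdot\,;\beta)\in\Phi_d$ and the measure $G$ has positive semidefinite values. With compactly supported $\varphi$, they cannot reproduce the convolution models of the same paper, even approximately.

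**Proposition 3** *Let $\nu_1\ne\nu_2$ be positive integers, and let $\mathbf C=[\psi_{\nu_i}*\psi_{\nu_j}]_{i,j=1}^2$, the convolution being taken in $\mathbb R^d$. For no finite $R$ is $\mathbf C$ a uniform limit of mixtures (7) in which every $\varphi(\cdot\,;\beta)$ vanishes on $[R,\infty)$.*

Splines of minimal degree have no such limitation. We say that $\mathbf C$ *has ranges at most* $(b_{ij})$ if each $C_{ij}$ vanishes on $[b_{ij},\infty)$, where $0\le b_{ij}=b_{ji}<\infty$ and $b_{ii}>0$.

**Theorem 4** *Let $d\ge2$, let $\mathbf C\in\Phi_d^m$ have ranges at most $(b_{ij})$, and let $k_1,\dots,k_m\ge0$ be integers. Then $\mathbf C$ is a uniform limit of splines $\mathbf S\in\Phi_d^m$ such that*

*(i) $\mathbf S$ has ranges at most $(b_{ij})$;*

*(ii) $S_{ij}$ has degree at most $q+k_i+k_j$;*

*(iii) in the order of positive semidefinite matrices, $\hat{\mathbf S}(\omega)$ lies between two positive constant multiples of $\operatorname{diag}\big((1+\omega)^{-d-1-2k_i}\big)$, the constants depending on $\mathbf S$.*

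*If $\mathbf C(0)$ is nonsingular, we can also require $\mathbf S(0)=\mathbf C(0)$.*

For example, in two and three dimensions every compactly supported radial model is a limit of valid piecewise quadratics with the same ranges.

It remains to count the pieces. Let $E_{n,p}(\mathbf C)$ be the infimum of $\|\mathbf C-\mathbf S\|_\infty$ over all splines $\mathbf S\in\Phi_d^m$ of degree at most $n$ with at most $p$ pieces, the knots being free. If validity were not required, the order for a nonzero smooth $\mathbf C$ of compact support would be $p^{-(n+1)}$ (de Boor 1978).

**Theorem 5** *Let $d\ge2$ and $n\ge q$, and let $\mathbf C\in\Phi_d^m$ be nonzero, of class $C^\infty$, and have ranges at most $(b_{ij})$. Put*

$$\gamma=n+1-\frac{d-1}2 .$$

*Then, with constants independent of $p\ge2$,*

$$p^{-\gamma}\lesssim E_{n,p}(\mathbf C)\lesssim p^{-\gamma}(\log p)^{3\gamma+4}.$$

*The upper bound is achieved by splines with ranges at most $(b_{ij})$.*

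The loss of $(d-1)/2$ orders has a simple cause. The error of a spline oscillates at frequency of order $p$, and radial waves of that frequency are $p^{(d-1)/2}$ times larger at the origin than at a fixed distance from it. In a valid model these waves have positive weights, so they cannot cancel at the origin. We do not know whether a logarithmic factor is necessary.

## Appendix

### Proofs for Section 3

**Lemma 6** *Let $S$ be a nonzero scalar spline whose first piece contains no odd power of $r$ below $r^{2\ell+1}$. Let $\nu$ be the least order of a derivative of $S$ that jumps at some knot. Then, as $\omega\to\infty$,*

$$\hat S(\omega)=\omega^{-a-\nu}\{T(\omega)+O(\omega^{-1})\}+O(\omega^{-2a-2\ell}),$$

*where $T$ is bounded and $\liminf_{\omega\to\infty}T(\omega)<0$.*

*Proof.* Let $\chi$ be smooth, equal to 1 near 0, and supported in $[0,t_1)$. The transform of $\chi(r)r^j$ decreases rapidly for even $j$ and is $O(\omega^{-d-j})$ for odd $j$. So $\chi S$ contributes $O(\omega^{-2a-2\ell})$.

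For $(1-\chi)S$, insert into (1) Hankel's expansion

$$\Omega_d(t)=c\,t^{1-a}\operatorname{Re}\Big[e^{\mathrm i(t-\pi(a-1)/2)}\Big(1+\sum_{j=1}^{\nu+1}\alpha_jt^{-j}\Big)\Big]+O(t^{-a-\nu-1}).$$

Each function $u=(1-\chi)S\,r^{a-1-j}$ is piecewise smooth, has $\nu-1$ continuous derivatives, and has compact support in $(0,\infty)$. Integration by parts gives

$$\int u(r)e^{\mathrm i\omega r}dr=(\mathrm i/\omega)^{\nu+1}\sum_h[u^{(\nu)}](t_h)\,e^{\mathrm i\omega t_h}+O(\omega^{-\nu-2}),$$

where $[\,\cdot\,](t_h)$ denotes the jump at $t_h$. The stated formula follows, with

$$T(\omega)=c'\sum_ht_h^{a-1}[S^{(\nu)}](t_h)\cos(t_h\omega-\theta)$$

for constants $c'\ne0$ and $\theta$. This is a nonzero almost periodic function of mean zero, so its lower limit is negative. ∎

We record two consequences. Suppose first that $S\in\Phi_d$ is a nonzero spline of class $C^{2k}$. Lemma 6 applies with $\ell=k$, and $\hat S\ge0$ forces $a+\nu\ge2a+2k$. Hence

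$$\hat S(\omega)=O(\omega^{-2a-2k}). \tag{8}$$

Next consider $B$ in (5). The coefficient of $r^{2i+1}$ in the first piece of $g_w$ is $-\binom n{2i+1}w^i$, and the divided difference annihilates it for $i<\ell$. At the knots we have $\nu\ge n-\mu+1=q+\kappa$. Hence

$$\hat B_{\kappa,p}(\omega)=O(\omega^{-2a-\kappa}). \tag{9}$$

Since $2a=d+1$, Fourier inversion shows that a spline with the decay (9) is of class $C^\kappa$.

**Lemma 7** *A nonzero scalar spline $S$ with at most $p$ pieces and $\hat S(\omega)=O(\omega^{-2a-\kappa})$ has degree at least $n(\kappa,p)$.*

*Proof.* The spline is of class $C^\kappa$, so its first piece has no odd power below $r^{2\ell+1}$, where $\ell=\lceil\kappa/2\rceil$. Lemma 6 then gives $\nu\ge a+\kappa$, that is, $\nu\ge q+\kappa$.

In this proof let $n\ge\nu$ be the degree of $S$, and form $g_w$ with this exponent. The spline $S$ is a linear combination of the functions $(t_h-r)_+^j$ with $\nu\le j\le n$. For each $h$, these span the same space as the derivatives $\partial_w^ig_w$, $0\le i\le n-\nu$, at $w=t_h^{-2}$, because the change of basis is triangular. So $S=Lg_w$, where $L$ is a nonzero combination of at most $p(n-\nu+1)$ Hermite interpolation functionals in $w$.

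For $i<\ell$ we have $2i+1\le\kappa<n$, and the coefficient $-\binom n{2i+1}L(w^i)$ of $r^{2i+1}$ vanishes. Thus $L$ annihilates all polynomials of degree less than $\ell$. If $p(n-\nu+1)\le\ell$, these polynomials interpolate arbitrary Hermite data, which would force $L=0$. Therefore $p(n-\nu+1)\ge\ell+1$, and

$$n\ge\nu-1+\lceil(\ell+1)/p\rceil\ge n(\kappa,p).\qquad∎$$

*Proof of Theorem 1.* The lower bound follows from (8) and Lemma 7. By (9), $B_{2k,p}$ is of class $C^{2k}$. It remains to prove validity and (6).

Suppose first that $d$ is odd, so that $a$ is an integer and $n=a-1+2k+\mu$. Take the Fourier transform, at frequency 1, of the identity

$$\int_0^\infty(\beta-r)_+^ne^{-s\beta}d\beta=n!\,s^{-n-1}e^{-sr},\qquad s>0.$$

By (3), this gives $\int_0^\infty e^{-s\beta}\beta^{n+d}\hat\psi_n(\beta)\,d\beta=n!\,c_d\,s^{-n}(1+s^2)^{-a}$. Rescaling yields

$$\int_0^\infty e^{-s\omega}\omega^{n+d}\hat g_w(\omega)\,d\omega=n!\,c_d\,s^{-n}(1+s^2w)^{-a}.$$

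The $w$-derivatives of $\hat g_w(\omega)$ grow at most polynomially in $\omega$, so we may take divided differences under the integral.

Put $y_j=(1+s^2w_j)^{-1}$. For small $t$,

$$(-1)^k[w_0,\dots,w_k]\frac1{1-t+s^2w}=s^{2k}\prod_{j=0}^k\frac{y_j}{1-ty_j}.$$

Comparing the coefficients of $t^{a-1}$, we obtain

$$\int_0^\infty e^{-s\omega}\omega^{n+d}\hat B(\omega)\,d\omega=n!\,c_d\;\frac{y_0\cdots y_k}{s^\mu}\;h_{a-1}\Big(\frac{y_0}s,\dots,\frac{y_k}s\Big), \tag{10}$$

where $h_{a-1}$ is the sum of all monomials of degree $a-1$.

Now $y_j/s$ is the Laplace transform of $1-\cos\beta_j\omega$. The knot sequence consists of exactly $\mu$ runs of the form $1,2,\dots,v$, and for each run

$$\frac1s\prod_{j=1}^v\frac1{1+s^2/j^2}=\binom{2v}v^{-1}\int_0^\infty e^{-s\omega}(2-2\cos\omega)^v\,d\omega .$$

This follows by induction, since $u_v=(2-2\cos\omega)^v$ satisfies $u_v''+v^2u_v=2v(2v-1)u_{v-1}$ with zero initial data. By (10), therefore, $\omega^{n+d}\hat B(\omega)$ is a positive combination of convolutions on $[0,\infty)$, each of $J=a-1+\mu$ nonnegative, nonzero, $2\pi$-periodic trigonometric polynomials. In particular $\hat B\ge0$, and $B$ is valid.

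If $d\ge3$, then $J\ge2$. Two such polynomials $u$ and $\tilde u$ have isolated zeros. Their convolution is thus positive for $\omega>0$, and $\int_0^{2\pi}u(\omega-t)\tilde u(t)\,dt$ is bounded away from zero. So the convolution is $\asymp\omega$ for $\omega\ge1$. Each further factor raises the power of $\omega$ by one. Hence $\hat B>0$ on $(0,\infty)$, and for $\omega\ge1$,

$$\hat B(\omega)\asymp\omega^{J-1-n-d}=\omega^{-d-1-2k}.$$

As $s\to\infty$, the right side of (10) is asymptotic to a positive multiple of $s^{-n-d-1}$, so $\hat B(0)>0$ as well. This proves (6) for odd $d\ge3$.

If $d$ is even, then $B$ is the same function as in dimension $d+1$, and the second relation in (2) gives (6). ∎

*Proof of Theorem 2.* We have $|\hat S_{ij}|^2\le\hat S_{ii}\hat S_{jj}$, so (8) gives $\hat S_{ij}(\omega)=O(\omega^{-2a-k_i-k_j})$. Lemma 7 now proves (i).

For (ii), multiply the spectral matrix on both sides by $\operatorname{diag}((1+\omega)^{a+k_i})$. By (6), the diagonal entries are then bounded below by a positive constant. By (9), the other entries are $O(|\rho_{ij}|)$ uniformly in $\omega$. For small $|\rho_{ij}|$ the matrix is diagonally dominant. ∎

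### Proofs for Section 4

*Proof of Proposition 3.* Let $v=(\hat\psi_{\nu_2},-\hat\psi_{\nu_1})^\top$, so that $v^\top\hat{\mathbf C}v=0$. We claim that for every $\varepsilon>0$ there is a $K$ such that

$$\operatorname{tr}\hat{\mathbf S}(0)\le\varepsilon\operatorname{tr}\mathbf S(0)+K\int_0^1v^\top\hat{\mathbf S}\,v\,d\omega \tag{11}$$

for all $\mathbf S=\varphi A$ with $A$ positive semidefinite and $\varphi\in\Phi_d$ vanishing on $[R,\infty)$.

If not, there are such $\varphi_j$ and $A_j$ with $\varphi_j(0)=\operatorname{tr}A_j=1$, $\hat\varphi_j(0)>\varepsilon$ and $\int_0^1\hat\varphi_j\,v^\top A_jv\,d\omega\to0$. The $\hat\varphi_j$ are entire and locally uniformly bounded. Along a subsequence they converge to an entire $F$ with $F(0)\ge\varepsilon$, while $A_j\to A\ne0$. Then $F\,v^\top Av=0$ on $[0,1]$, so $Av\equiv0$. This contradicts the linear independence of $\psi_{\nu_1}$ and $\psi_{\nu_2}$, and proves the claim.

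Inequality (11) passes to mixtures (7) and, because the supports are bounded, to their uniform limits. For $\mathbf C$ it would give $0<\operatorname{tr}\hat{\mathbf C}(0)\le\varepsilon\operatorname{tr}\mathbf C(0)$ for every $\varepsilon>0$, which is false. ∎

*Proof of Theorem 4.* Contract $\mathbf C$ slightly, and convolve it in $\mathbb R^d$ with a smooth, radial, positive definite probability density of small support. This preserves validity. So we may assume that $\mathbf C$ is of class $C^\infty$ and that each nonzero $C_{ij}$ is supported in $[0,b_{ij})$.

Fix $i$ and $j$, and put $\kappa=k_i+k_j$ and $n=q+\kappa$. Let $M_n$ be the central cardinal B-spline of degree $n$, and set

$$Q_{ij}(r)=\sum_{l\in\mathbb Z}C_{ij}(|l|h)\,M_n(r/h-l),\qquad e_{ij}(r)=Q_{ij}(r)-C_{ij}(|r|).$$

These functions are even on $\mathbb R$. For small $h$ they vanish on $[b_{ij},\infty)$, and $e_{ij}\to0$ uniformly as $h\to0$.

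The $(n+1)$th derivative of $Q_{ij}$ consists of $O(1/h)$ point masses. Each is $h^{-n}$ times an $(n+1)$th difference of $C_{ij}(|\cdot|)$, and so is $O(h)$. Thus $e_{ij}^{(n+1)}$ is a measure whose total variation is bounded in $h$. It follows that the one-dimensional transform of $e_{ij}$, and each of its derivatives, is $O((1+\omega)^{-n-1})$ uniformly in $h$. Apply the first relation in (2) $q-1$ times, to reach dimension $2q-1$, and then the second relation if $d$ is even. The result is

$$|\hat e_{ij}(\omega)|\lesssim(1+\omega)^{-2a-\kappa},$$

uniformly in $h$. Also $\hat e_{ij}\to0$ uniformly. Hence there is a constant $K$ such that, for each $\delta\in(0,1)$ and all sufficiently small $h$,

$$|\hat e_{ij}(\omega)|\le K(\delta^{-1}+\omega)^{-2a-k_i-k_j}\qquad\text{for all }i,j,\omega .$$

For $\delta<\min_ib_{ii}$, put

$$\mathbf S(r)=\mathbf Q(r)+A\operatorname{diag}\big(\delta^{2k_i+1}B_{2k_i,\,k_i+1}(r/\delta)\big).$$

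By (6), we can choose $A$, independently of $\delta$, so that the $i$th added term has transform at least $(m+1)K(\delta^{-1}+\omega)^{-2a-2k_i}$. By diagonal dominance, $\hat{\mathbf S}-\hat{\mathbf C}$ then dominates $K\operatorname{diag}((\delta^{-1}+\omega)^{-2a-2k_i})$. So $\mathbf S$ is valid and satisfies (i)–(iii). It tends to $\mathbf C$ as $h$ and then $\delta$ tend to 0.

For the last assertion, let $\mathcal K$ be the convex cone of valid splines satisfying (i)–(iii). Let $\mathcal V$ be the space of symmetric matrices that vanish wherever $b_{ij}=0$, and let $b$ be the least positive $b_{ij}$. The set $\{\mathbf S(0):\mathbf S\in\mathcal K\}$ is convex. Its closure contains every positive semidefinite $P\in\mathcal V$, since $P\psi_q(r/b)$ can be approximated from $\mathcal K$. A convex set contains the interior of its closure, so this set contains every positive definite matrix in $\mathcal V$.

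Now return to the original $\mathbf C$, with $\mathbf C(0)$ nonsingular. Choose $\mathbf S_1\in\mathcal K$ so close to $(1-\varepsilon)\mathbf C$ that $\mathbf C(0)-\mathbf S_1(0)$ is positive definite and $\|\mathbf C-\mathbf S_1\|_\infty=O(\varepsilon)$. Choose $\mathbf S_2\in\mathcal K$ with $\mathbf S_2(0)=\mathbf C(0)-\mathbf S_1(0)$. Then $\|\mathbf S_2\|_\infty=O(\varepsilon)$, and $\mathbf S_1+\mathbf S_2$ has the required properties. ∎

*Proof of the lower bound in Theorem 5.* Let $f$ be a nonzero diagonal entry of $\mathbf C$, and let $S$ be the same entry of a competing spline. Put $\delta=\|f-S\|_\infty$, which is positive because $f$ is not a spline.

Fix a compact interval $I\subset(0,\infty)$ on which $|f^{(n+1)}|\ge c_0>0$. It has a subinterval of length $|I|/(p+1)$ on which $S$ is a polynomial. Let $\nabla$ be the $(n+1)$th difference on that subinterval, with step $h=|I|/((p+1)(n+1))$. Then

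$$\nabla S=0,\qquad|\nabla f|\ge c_0h^{n+1}.$$

Let $\phi$ be a radial Schwartz function with $0\le\hat\phi\le1$ and $\hat\phi=1$ on $[0,1]$. Put $R=\delta^{-1/(n+2)}$ and $\phi_R=R^d\phi(R\,\cdot)$. With convolutions in $\mathbb R^d$, write

$$f-S=(f-S)*\phi_R+H_f-H_S,\qquad H_f=f-f*\phi_R,\quad H_S=S-S*\phi_R .$$

The $(n+1)$th derivative of the first term is $O(\delta R^{n+1})=O(\delta^{1/(n+2)})$.

Both $H_f$ and $H_S$ belong to $\Phi_d$. Since $\hat f$ decreases rapidly, $H_f(0)\lesssim R^{-n-2}=\delta$. Hence also $H_S(0)\le H_f(0)+(1+\|\phi\|_{L^1})\delta\lesssim\delta$. For any $H\in\Phi_d$, Schoenberg's representation and the bounds on $\Omega_d^{(j)}$ give

$$|\nabla H|\lesssim H(0)\sup_{\omega>0}\,\omega^{1-a}\min(1,h\omega)^{n+1}=H(0)\,h^{a-1}.$$

Altogether,

$$c_0h^{n+1}\lesssim\delta^{1/(n+2)}h^{n+1}+\delta h^{a-1}.$$

So either $\delta$ exceeds a fixed positive constant, or $\delta\gtrsim h^{n+2-a}=h^\gamma$. ∎

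### The upper bound in Theorem 5

Discretizing $\mathbf C$ on a uniform mesh creates narrow spectral peaks of either sign at the multiples of the mesh frequency. We cover them with a valid scalar spline that has few pieces and small variance.

Put $\lambda_l=2\pi l$. For $n\ge1$, $\operatorname{Re}z>0$, $h>0$ and real $x$, Poisson summation gives

$$\frac h{n!}\sum_{\beta\in h(x+\mathbb Z)}e^{-z\beta}(\beta-r)_+^n=\sum_{l\in\mathbb Z}e^{\mathrm i\lambda_lx}z_l^{-n-1}e^{-z_lr},\qquad z_l=z+\mathrm i\lambda_l/h. \tag{12}$$

The series on the right converges absolutely in $L^1(\mathbb R^d)$, so it can be transformed term by term using (3). We also need

$$\sum_{l\ge1}l^{-a}(\omega+l)^{-a}(1+|\omega-\lambda_l|)^{-a}\lesssim(1+\omega)^{-2a}. \tag{13}$$

This holds because $a>1$, and for each $l$ either $\lambda_l\ge\omega/2$ or $|\omega-\lambda_l|\ge\omega/2$.

Call an index $l\ge1$ *resonant* at $\omega$ if $-\pi\le\lambda_l-\omega<\pi$. There is exactly one such index when $\omega>\pi$, and none otherwise. For a large integer $N$, put

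$$\Lambda=\log N,\qquad\Delta(\omega)=\min_{l\ge1}|\omega-\lambda_l|,\qquad V_N(\omega)=(1+\omega)^{-2a}\Big(1+\frac1{N^{-1}+\Delta(\omega)}\Big).$$

Since $d-1-2a=-2$, we have

$$\int_0^\infty V_N(\omega)\,\omega^{d-1}d\omega\lesssim\Lambda. \tag{14}$$

From now on, all implied constants are independent of $N$.

**Lemma 8** *Let $d\ge2$. For all large $N$ there is a spline $D$ of degree at most $q$, supported in $[0,N]$ and with $O(N\Lambda^3)$ pieces, such that $\hat D\ge V_N$ and $D(0)\lesssim\Lambda^4$.*

*Proof.* Put $\alpha=q-a\in\{0,\frac12\}$ and $\varepsilon=1/\Lambda$.

*Step 1: the knots within one period.* We construct $O(\Lambda^3)$ real points $x_j$ and weights $\tau_j>0$, with $\sum\tau_j\lesssim N$, such that $W(l)=\sum_j\tau_j(1-e^{\mathrm i\lambda_lx_j})$ satisfies

$$\begin{aligned}&|W(l)|\lesssim\Lambda\,l^\alpha&&(l\ge1),\\ &|W(l)|\ge l^\alpha\quad\text{and}\quad\big|\arg\big(e^{\mathrm i\pi\alpha/2}W(l)\big)\big|\le\varepsilon/2&&(1\le l\le N).\end{aligned} \tag{15}$$

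If $\alpha=0$, take the points $\pm2^{-j}$ for $1\le j\le1+\log_2N$, each with weight $\frac12$. Then $W(l)=\sum_j(1-\cos(2^{-j}\lambda_l))$. If $l\le N$, then $l$ is an odd multiple of $2^{j-1}$ for one of these $j$, and the corresponding term equals 2. This gives (15).

If $\alpha=\frac12$, we discretize the integral

$$\int_0^\infty(1-e^{\mathrm i\lambda x})\,x^{-3/2}dx=2\sqrt{\pi\lambda}\,e^{-\mathrm i\pi/4}.$$

Let $\delta=c\varepsilon^2$ for a small constant $c>0$, and let $x_j=(\delta/N)(1+\delta)^j$. Use the indices $j\ge0$ with $x_j<1/\delta$, and the weights $\tau_j=\int_{x_j}^{x_{j+1}}x^{-3/2}dx$. There are $O(\Lambda^3)$ points, and $\sum\tau_j\le2\sqrt{N/\delta}\lesssim N$. For every $l\ge1$,

$$|W(l)|\le\int_0^\infty\min(2,\lambda_lx)\,x^{-3/2}dx\lesssim\sqrt l .$$

For $l\le N$, the difference between $W(l)$ and the integral is at most

$$\int_0^{\delta/N}\lambda_lx^{-1/2}dx+\int_{1/\delta}^\infty2x^{-3/2}dx+\int_0^\infty\min(2,\lambda_l\delta x)\,x^{-3/2}dx\lesssim\sqrt{l\delta}.$$

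So (15) holds if $c$ is small enough.

*Step 2: a function with the required peaks.* Put $\eta=2(q+d+2)\Lambda/N$, and define

$$u(\beta)=\int_0^1t^{a-2+\varepsilon}e^{-(\eta+t)\beta}dt,\qquad P_x(r)=\frac1{q!}\sum_{\beta\in x+\mathbb Z,\ \beta>0}u(\beta)(\beta-r)_+^q .$$

Since $a\ge\frac32$, we have $0<u(\beta)\le2e^{-\eta\beta}$ for $\beta>0$. Let $D_0=(-1)^qc_d^{-1}\sum_j\tau_j(P_0-P_{x_j})$. Apply (12) with $h=1$. The terms with $l=0$ cancel, and those with $\pm l$ are conjugate. Thus

$$\hat D_0(\omega)=2(-1)^q\operatorname{Re}\sum_{l\ge1}W(l)\int_0^1t^{a-2+\varepsilon}K_q(\eta+t+\mathrm i\lambda_l,\omega)\,dt .$$

By (13) and (15), the nonresonant terms add up to $O(\Lambda(1+\omega)^{-2a})$.

For the resonant index, put $\zeta=\eta+\mathrm i(\lambda_l-\omega)$. Then

$$(-1)^qK_q(\eta+t+\mathrm i\lambda_l,\omega)=\frac{e^{\mathrm i\pi\alpha/2}}{\lambda_l^q(\lambda_l+\omega)^a}\cdot\frac{1+O(\eta+t)}{(t+\zeta)^a}.$$

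We have $(\eta+t)|t+\zeta|^{-a}\le t^{1-a}$ and $\int_0^1t^{\varepsilon-1}dt=\Lambda$, which controls the error term. For the main term, the beta integral gives

$$\int_0^\infty t^{a-2+\varepsilon}(t+\zeta)^{-a}dt=b_\varepsilon\,\zeta^{\varepsilon-1},\qquad b_\varepsilon=\frac{\Gamma(a-1+\varepsilon)\Gamma(1-\varepsilon)}{\Gamma(a)}\asymp1,$$

and the part with $t>1$ is $O(1)$. Since $l\asymp1+\omega$, we conclude that

$$\hat D_0(\omega)=Y(\omega)+O\big(\Lambda^2(1+\omega)^{-2a}\big), \tag{16}$$

where $Y=0$ on $[0,\pi]$, and elsewhere

$$Y(\omega)=\frac{2b_\varepsilon}{\lambda_l^q(\lambda_l+\omega)^a}\operatorname{Re}\big[e^{\mathrm i\pi\alpha/2}W(l)\,\zeta^{\varepsilon-1}\big].$$

Here $1/N\le|\zeta|\le4$, so $|\zeta|^{\varepsilon-1}\asymp(\eta+\Delta(\omega))^{-1}$. Therefore $|Y|\lesssim\Lambda V_N$ everywhere. If the resonant index is at most $N$, the argument of the bracket has modulus at most $(1-\varepsilon)\pi/2+\varepsilon/2\le\pi/2-\varepsilon$. In that case

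$$Y(\omega)\gtrsim\frac{\varepsilon\,(1+\omega)^{-2a}}{\eta+\Delta(\omega)}\gtrsim\frac{\Lambda^{-2}(1+\omega)^{-2a}}{N^{-1}+\Delta(\omega)}. \tag{17}$$

*Step 3: truncation and correction.* Let $D_1$ be obtained from $D_0$ by deleting all terms with $\beta>N$. It is a spline supported in $[0,N]$ with $O(N\Lambda^3)$ pieces. By (6) with $k=0$, we have $\hat\psi_q\asymp(1+\omega)^{-2a}$. So for $\beta\ge1$ the transform of $(\beta-r)_+^q$ is $O(\beta^{q+d}(1+\omega)^{-2a})$. For $j\ge N$ we have $e^{-\eta j}\le N^{-q-d-2}e^{-j/N}$, and hence

$$|\hat D_0-\hat D_1|\lesssim(1+\omega)^{-2a}\,N\sum_{j\ge N}j^{q+d}e^{-\eta j}\lesssim(1+\omega)^{-2a}.$$

Thus (16) also holds for $D_1$. Fourier inversion and (14) give $|D_1(0)|\lesssim\Lambda^2$.

Finally, put

$$D(r)=A\Lambda^2D_1(r)+A'\Lambda^4\{\psi_q(r)+\psi_q(Nr)\},$$

where $A$ is a large constant and $A'$ is a constant that is large compared with $A$. The transform of the term in braces is $\asymp(1+\omega)^{-2a}+N(N+\omega)^{-2a}$.

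The first of these two summands absorbs the error in (16) and leaves a surplus of at least $2(1+\omega)^{-2a}$. This gives $\hat D\ge V_N$ on $[0,\pi]$ and, by (17), wherever the resonant index is at most $N$. At all other frequencies $\omega>N$, so both $V_N$ and $|Y|/\Lambda$ are $O(N(N+\omega)^{-2a})$, and the second summand gives $\hat D\ge V_N$. Also $D(0)\lesssim\Lambda^4$. ∎

*Proof of the upper bound in Theorem 5.* Rescale so that every $b_{ii}\ge1$. For an entry $f=C_{ij}$, put $g=(-1)^{n+1}f^{(n+1)}$. Taylor's formula and its Riemann sum are

$$f(r)=\frac1{n!}\int_0^\infty g(\beta)(\beta-r)_+^nd\beta,\qquad Q_{ij}(r)=\frac1{n!\,N}\sum_{v\ge1}g\Big(\frac vN\Big)\Big(\frac vN-r\Big)_+^n .$$

The spline $\mathbf Q=[Q_{ij}]$ has $O(N)$ pieces and ranges at most $(b_{ij})$.

The function $e^\beta g(\beta)$ extends to a smooth function of compact support on $\mathbb R$. So for $\beta\ge0$ we can write $g(\beta)=\int G(y)e^{-(1+\mathrm iy)\beta}dy$, with $G$ rapidly decreasing. Apply (12) with $h=1/N$ and $x=0$. The term $l=0$ reproduces $f$, and therefore

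$$\hat Q_{ij}(\omega)-\hat f(\omega)=c_d\sum_{l\ne0}\int G(y)\,K_n(1+\mathrm iy+\mathrm iN\lambda_l,\omega)\,dy .$$

In each factor of $K_n$ use the inequality $|1+\mathrm i(y+t)|^{-1}\le\sqrt2\,|1+\mathrm iy|\,|1+\mathrm it|^{-1}$, and integrate in $y$. This gives

$$|\hat Q_{ij}-\hat f|(N\omega)\lesssim N^{-n-a}\sum_{l\ge1}l^{-n}(\omega+l)^{-a}(1+N|\omega-\lambda_l|)^{-a}\lesssim N^{-n-a-1}V_N(\omega).$$

In the last step we used $n\ge a>1$, bounding the resonant term directly and the other terms by (13). Since $n+a+1=\gamma+d$, Fourier inversion and (14) give $\|\mathbf Q-\mathbf C\|_\infty\lesssim N^{-\gamma}\Lambda$.

Take $D$ from Lemma 8, and put

$$\mathbf S(r)=\mathbf Q(r)+KN^{-\gamma}D(Nr)\,I_m .$$

At frequency $N\omega$, the added term has transform at least $KN^{-\gamma-d}V_N(\omega)I_m$. For a large constant $K$, the matrix $\hat{\mathbf S}-\hat{\mathbf C}$ is therefore positive semidefinite, and $\mathbf S$ is valid. It has degree at most $n$, ranges at most $(b_{ij})$, and $O(N\Lambda^3)$ pieces. Since $D$ is valid, $|D|\le D(0)$, and so

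$$\|\mathbf S-\mathbf C\|_\infty\lesssim N^{-\gamma}\Lambda^4 .$$

For large $p$, take $N$ to be the integer part of a small constant times $p/(\log p)^3$. For bounded $p$ the zero spline suffices. ∎
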